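# The Cost of Positive Semidefiniteness in Entry-wise Sampling of the Gauss-Newton Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Reiz, Yu, Bungartz and Biros estimate each entry of the Gauss-Newton Hessian (GNH) of a multilayer perceptron from $O(1/\epsilon^2)$ data points, and pass the estimates to a solver designed for positive definite matrices. The estimated matrix can be indefinite. We determine the cost of preventing this. With $N$ weights, $n$ data points and a shift of $\lambda$ times the diagonal, the optimal number of data points per entry is, up to powers of $1/\epsilon$,
$$
1+\frac{\min\{e^{\Theta(1/\sqrt\epsilon)},\ n,\ N/(1+\lambda)\}}{(1+\lambda)^2}.
$$
In particular, without a shift the best error from $c$ samples on large problems is $\Theta(1/\log^2 c)$, instead of $1/\sqrt c$. A new sampler recovers the Monte Carlo rate with a shift of $N^{1/3}$. The exponent $1/3$ is optimal, and the original estimator with independent draws needs exponent $1/2$. We also show that a positive semidefinite inner product sketch that preserves zeros needs $e^{\Omega(1/\sqrt\epsilon)}$ bits in high dimension.

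## 1. Introduction

Let a multilayer perceptron (MLP) with $N$ weights and $d$ outputs be evaluated on $n$ data points. Write $J_t\in\mathbb R^{d\times N}$ for the Jacobian of the output at data point $t$. Write $Q_t\succeq0$ for the Hessian, with respect to that output, of the corresponding term of the average loss. The GNH is $H=\sum_tJ_t^TQ_tJ_t$. In terms of the *blocks* $v_k(t)=Q_t^{1/2}J_te_k\in\mathbb R^d$,
$$
H_{km}=\sum_{t=1}^n v_k(t)^Tv_m(t). \tag{1.1}
$$
We call $v_k=(v_k(1),\dots,v_k(n))$ the $k$th *column*.

Chen et al. [2] precompute the *norm table* $(\|v_k(t)\|)_{k,t}$. They estimate (1.1) from $c$ data points drawn with probabilities proportional to $\|v_k(t)\|\|v_m(t)\|$. The mean squared error is at most $H_{kk}H_{mm}/c$, whatever $n$ and $N$ are.

The estimates, with a tiny diagonal shift, are then given to the hierarchical compression method GOFMM [17]. That method regards its input as a Gram matrix and orders the indices by the angles between the Gram vectors. It therefore calls for entries that are accurate relative to the diagonal, and for a positive semidefinite (PSD) matrix. The estimator guarantees only the first property, because different entries use different data points. We ask whether any sampling scheme provides both, and if not, how large the shift must be.

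**Definition 1.1 (Sampler).** A *sampler* uses the norm table and a random seed, common to all entries, to select sets $S_{km}=S_{mk}\subseteq\{1,\dots,n\}$. Its estimate $\tilde H_{km}=\tilde H_{mk}$ is an arbitrary function of the table, the seed, and the blocks $v_j(t)$ with $t\in S_{km}$ and $1\le j\le N$. The sampler has *budget* $c$, *error* $\epsilon$ and *damping* $\lambda$ if, for every input and all $k,m$,

- $\mathbb E|S_{km}|\le c$;
- $\mathbb E|\tilde H_{km}-H_{km}|^2\le\epsilon^2H_{kk}H_{mm}$;
- $\tilde H+\hat\lambda\operatorname{diag}(H)\succeq0$ for some random variable $\hat\lambda\ge0$ with $\mathbb E\hat\lambda^2\le\lambda^2$.

We write $c^*(N,n,\epsilon,\lambda)$ for the infimum of the budgets of samplers with error $\epsilon$ and damping $\lambda$.

A sampler may be biased or nonlinear, and it may correlate its entries in any way. Its sets $S_{km}$ may depend on all of the norms, but not on the sampled values.

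### 1.1 Previous work

Related methods fall into three groups.

The first group gives accurate entries without semidefiniteness. Besides [2], it contains the coordinated sampling sketches of Bessa et al. [1] and Daliri et al. [4, 5]. These have size $O(1/\epsilon^2)$, and their error shrinks with the overlap of the two vectors. In particular, they return zero when the supports are disjoint.

The second group gives PSD matrices. One importance sample shared by all entries [7] has Frobenius error $\epsilon\operatorname{tr}H$ with $O(1/\epsilon^2)$ data points, but its entry-wise guarantee needs $O(N/\epsilon^2)$. Random projections, which back-propagation can compute [13], are PSD and accurate in every entry. They mix all $n$ data points and do not preserve zeros.

The third group repairs an indefinite estimate by projecting it onto the PSD cone [6, 9]. After such a projection, each entry depends on the samples of all the others.

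We know of no earlier lower bound on the cost of semidefiniteness in these sampling problems. Our tools have precedents in the study of approximate isometries. A map that almost preserves distances can be far from linear only by drifting over many scales. The standard example is John's logarithmic spiral [10], applied to each coordinate [3, 11, 14], and Kalton [11] found the sharp logarithmic dependence on the dimension. Algorithm 3.1 is a sparse randomized relative of that map. It also resembles embezzlement [16], which spreads a state over logarithmic scales. Lemma 4.1 is a version of the dyadic argument of Enflo, Lindenstrauss and Pisier [8]. The diagonal inflation caused by thinning columns independently, which Algorithm 3.2 exploits, is familiar from covariance estimation with missing data [12].

### 1.2 Contributions

Put $\Lambda=1+\lambda$ and
$$
\mathcal M(a)=\min\{e^{a/\sqrt\epsilon},\ n,\ N/\Lambda\}.
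$$

**Theorem 1.2 (Optimal budget).** There is an absolute constant $C$ such that, for $0<\epsilon\le1$ and $\lambda\ge0$,
$$
c^*\le\frac{C}{\epsilon^2}\Big(1+\frac{\mathcal M(12)}{\Lambda^2}\Big).
$$
If $\mathcal M(1/50)\ge C$, then also
$$
c^*\ge\frac{\mathcal M(1/50)}{C\Lambda^2\log^8\mathcal M(1/50)}.
$$
The samplers in the upper bound satisfy $\tilde H+\lambda\operatorname{diag}(H)\succeq0$ with probability one. The lower bound holds already for the GNH of a single neuron.

Since $\log\mathcal M(a)\le a/\sqrt\epsilon$, the two bounds agree up to the constant $a$ and a power of $1/\epsilon$.

**Corollary 1.3.**

(a) Let $c$ be large and $\min\{n,N\}\ge c\log^9c$. The least error of a sampler with budget $c$ and no damping is $\Theta(1/\log^2c)$.

(b) Let $n\ge N\to\infty$ and $N^{-o(1)}\le\epsilon\le(50\log N)^{-2}$. The least damping of a sampler with error $\epsilon$ and budget $1270/\epsilon^2$ is $N^{1/3+o(1)}$. With the same budget, the estimator of [2] with independent draws needs damping $N^{1/2-o(1)}$.

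The paper thus contributes:

- two samplers, one that needs no damping and has a budget independent of $n$ and $N$, and one that attains the Monte Carlo rate with damping $N^{1/3}$;
- a lower bound for all samplers, with the same dependence on $n$, $N$ and $\lambda$ up to logarithms;
- an exponential lower bound for PSD sketches that preserve zeros (Theorem 4.4). It shows that the guarantee of [1, 5] cannot be obtained from a PSD kernel of size polynomial in $1/\epsilon$.

**Outline.** Section 2 examines the estimator of [2]. Section 3 gives the samplers, Section 4 proves the lower bounds, and Section 5 lists what remains open. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. Logarithms are natural.

## 2. Background

The norm table reveals each $\|v_k\|$, and Definition 1.1 is invariant under rescaling columns. We therefore discard zero columns and assume $\|v_k\|=1$, so that $\operatorname{diag}(H)=I$. Then $p_k(t)=\|v_k(t)\|^2$ is a probability distribution in $t$.

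### 2.1 Independent samples and shared samples

Suppose that the estimator of [2] uses independent draws for the pairs $k<m$. Let $n=N$ be a power of two, let $d=1$, and take the columns of an orthogonal Hadamard matrix as input.

Then $H=I$, and $E=\tilde H-I$ has zero diagonal. Its entries above the diagonal are independent averages of $c$ random signs, so $E$ and $-E$ have the same law. Moreover,
$$
\lambda_{\min}(E)^2+\lambda_{\max}(E)^2\ge\|E\|_F^2/N,\qquad \mathbb E\|E\|_F^2=N(N-1)/c.
$$
Since $1+\hat\lambda\ge|\lambda_{\min}(E)|$, the damping obeys
$$
1+\lambda\ge\sqrt{(N-1)/(2c)}. \tag{2.1}
$$

Alternatively, all entries can share one sample, as in [7]. Keep each $t$ independently with probability $\pi_t=\min\{1,\epsilon^{-2}\sum_kp_k(t)\}$, and give it weight $1/\pi_t$. The estimate is PSD and unbiased, and its variance is at most $\sum_{t:\,0<\pi_t<1}p_k(t)p_m(t)/\pi_t\le\epsilon^2$. Together with exact evaluation, this gives
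$$
c^*(N,n,\epsilon,0)\le\min\{n,\ N/\epsilon^2\}. \tag{2.2}
$$

### 2.2 Which inputs occur

Take one neuron with $N$ inputs, zero weights, the squared loss, and an activation $s$ with $s'(0)\neq0$. For data $x_1,\dots,x_n$, its blocks are $v_k(t)=s'(0)x_t(k)/\sqrt n$. Hence every input with $d=1$ comes from a GNH. Our lower bound uses only such inputs, while our upper bounds hold for every $d$.

## 3. Samplers that control the negative eigenvalues

### 3.1 Sampling without damping

To obtain a PSD matrix, we sparsify each column and take inner products. Two columns must then give nearly parallel weight vectors to a data point whenever their norms at that point are comparable. We arrange this with a slowly varying window on a logarithmic scale.

> **Algorithm 3.1 (Windowed sampling).** Input: $0<\epsilon\le1$.
>
> 1. Set $\alpha=2/\epsilon^2$ and $\Delta=5/\sqrt\epsilon$. Let $\varphi(x)=\sqrt{2/\Delta}\,\sin(\pi x/\Delta)$ on $[0,\Delta]$, and $\varphi=0$ elsewhere.
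> 2. Draw independent Poisson processes $\Pi_1,\dots,\Pi_n$ of unit intensity on $(0,\infty)$.
> 3. Put $\omega_k(t,u)=u^{-1/2}\varphi\big(\log\frac{u}{\alpha p_k(t)}\big)$, with $\omega_k(t,u)=0$ if $p_k(t)=0$. Put $\psi_k(t)=(\omega_k(t,u)\,v_k(t))_{u\in\Pi_t}$.
> 4. Output $\tilde H_{km}=\sum_t\psi_k(t)^T\psi_m(t)$.

**Theorem 3.1.** Algorithm 3.1 is a sampler with damping $0$, error $\epsilon$ and budget $\bar c=2\epsilon^{-2}e^{5/\sqrt\epsilon}$. More precisely,
$$
\mathbb E|\tilde H_{km}-H_{km}|^2\le\epsilon^2\gamma,\qquad \gamma=\frac12\sum_{t:\,p_k(t)p_m(t)>0}\big(p_k(t)+p_m(t)\big)\le1.
$$

*Proof.* The output is a Gram matrix, so it is PSD. It remains to bound the budget, the bias and the variance.

*Budget.* The weight $\omega_k(t,u)$ vanishes unless $\alpha p_k(t)\le u\le\alpha e^\Delta p_k(t)$. The number of pairs $(t,u)$ with $u\in\Pi_t$ and nonzero weight is therefore Poisson, with mean at most $\alpha e^\Delta=\bar c$.

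*Bias.* Fix $t$ with $p=p_k(t)>0$ and $q=p_m(t)>0$, and let $y=\log(p/q)$. Then
$$
\mathbb E\sum_{u\in\Pi_t}\omega_k\omega_m=\int\varphi(x)\varphi(x+y)\,dx=1-\frac12\int\big(\varphi(x+y)-\varphi(x)\big)^2dx.
$$
Since $\int\varphi'^2=\pi^2/\Delta^2$, this differs from $1$ by at most $\pi^2y^2/(2\Delta^2)$. We also have $\cosh(y/2)\ge1+y^2/8+y^4/384\ge y^2/4.5$, so
$$
y^2\sqrt{pq}=\frac{p+q}2\cdot\frac{y^2}{\cosh(y/2)}\le4.5\cdot\frac{p+q}2 .
$$
Summing over $t$ bounds the bias by $4.5\pi^2\gamma/(2\Delta^2)\le0.89\,\epsilon\gamma$.

*Variance.* The variance equals $\sum_t(v_k(t)^Tv_m(t))^2\int\omega_k^2\omega_m^2\,du$. Where the integrand is nonzero we have $u\ge\alpha\max\{p,q\}$, and hence $\omega_m^2\le2/(\Delta\alpha\max\{p,q\})$. Also $\int\omega_k^2\,du=1$. The variance is thus at most
$$
\frac2{\Delta\alpha}\sum_t\min\{p_k(t),p_m(t)\}\le0.2\,\epsilon^2\gamma .
$$
Finally, $0.89^2+0.2<1$. ∎

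### 3.2 Sampling with damping

The second sampler divides the blocks into heavy and light ones, with fewer than $r$ heavy blocks at each data point. Products of two heavy blocks are estimated as in [2], which costs damping $O(r)$. For all other products, a shared sample of about $N/(r\epsilon^2)$ data points suffices.

Each column then thins the shared sample independently, until two columns have about $c$ points in common. This costs damping about $\sqrt{N/(r\epsilon^2c)}$. Equating the two costs produces the cube root.

> **Algorithm 3.2 (Two-stage sampling).** Input: $0<\epsilon\le1$, $\lambda\ge5$, and a bound $n_0\le n$ on the number of nonzero blocks in a column.
>
> 1. Set $r=\lambda/5$, $c_0=\lceil9/\epsilon^2\rceil$, $n_1=\min\{n_0,c_0N/r\}$ and $c_1=\max\{c_0,n_1/r^2\}$.
> 2. Set $q_t=\frac1r\sum_kp_k(t)$. Call $(k,t)$ *heavy* if $p_k(t)>q_t$, and *light* if $0<p_k(t)\le q_t$. Zero blocks are ignored.
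> 3. Set $\pi_t=\min\{1,c_0q_t\}$ and $\rho_k(t)=\min\{1,\sqrt{c_1p_k(t)/\pi_t}\}$. Draw independent Bernoulli variables $\xi_t$ and $\zeta_k(t)$ with these respective means. Put
> $$\psi_k(t)=\frac{\xi_t\zeta_k(t)}{\sqrt{\pi_t}\,\rho_k(t)}\,v_k(t).$$
> 4. Discard column $k$ if $\beta_k>4r$, where
> $$\beta_k=\sum_{t:\,(k,t)\text{ light}}\|\psi_k(t)\|^2+r\sum_{t:\,(k,t)\text{ heavy}}\xi_tq_t/\pi_t .$$
> 5. For $k<m$, let $F_{km}$ be the set of $t$ at which both columns are heavy. Put $X_{km}=\sum_{t\notin F_{km}}\psi_k(t)^T\psi_m(t)$. Let $Z_{km}$ be the estimator of [2], with $c_0$ fresh samples, for $\sum_{t\in F_{km}}v_k(t)^Tv_m(t)$. Extend $X$ and $Z$ symmetrically.
> 6. Output $\tilde H_{kk}=1$. For $k\ne m$, output $0$ if $k$ or $m$ was discarded, and $X_{km}+Z_{km}$ otherwise.

Steps 1–4 use the norm table and the seed to determine all weights, and to decide which columns are discarded.

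**Theorem 3.2.** Algorithm 3.2 has error $\epsilon$ and budget at most
$$
\frac{20}{\epsilon^2}+\min\Big\{\frac{25\,n_0}{\lambda^2},\ \frac{1250\,N}{\epsilon^2\lambda^3}\Big\}.
$$
For every input and every seed, $\tilde H+\lambda\operatorname{diag}(H)\succeq0$.

*Proof.* Note first that $\rho_k(t)=1$ for heavy blocks, because $c_1\ge c_0$.

*Damping.* The rows of discarded columns vanish off the diagonal. It therefore suffices to consider $x\in\mathbb R^N$ supported on the retained columns. Let $h_t=\sum_{k:\,(k,t)\text{ heavy}}x_k^2$. The Cauchy–Schwarz inequality gives
$$
\Big(\sum_{k:\,(k,t)\text{ heavy}}|x_k|\sqrt{p_k(t)}\Big)^2\le rq_th_t. \tag{3.1}
$$
Expanding the squares, with the inner sums taken at the data point $t$, we obtain
$$
\sum_{k\ne m}x_kx_mX_{km}=\sum_t\Big(\Big\|\sum_kx_k\psi_k(t)\Big\|^2-\Big\|\sum_{k\text{ heavy}}x_k\psi_k(t)\Big\|^2-\sum_{k\text{ light}}x_k^2\|\psi_k(t)\|^2\Big).
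$$
By (3.1), the second squared norm is at most $rq_th_t\xi_t/\pi_t$. The whole expression is thus at least $-\sum_k\beta_kx_k^2\ge-4r\|x\|^2$.

Every sample in $Z_{km}$ has magnitude at most $\sum_{t\in F_{km}}\sqrt{p_k(t)p_m(t)}$. Also, for each $k$,
$$
\sum_{t:\,(k,t)\text{ heavy}}q_t\le\sum_tp_k(t)=1. \tag{3.2}
$$
By (3.1) and (3.2), $|\sum_{k\neq m}x_kx_mZ_{km}|\le r\sum_tq_th_t\le r\|x\|^2$. The total negative contribution is at most $5r\|x\|^2=\lambda\|x\|^2$.

*Probability of discarding.* A light block contributes
$$
\frac{p_k(t)}{\rho_k(t)}\le p_k(t)+\sqrt{p_k(t)\pi_t/c_1}
$$
to $\mathbb E\beta_k$. The sum of $\pi_t$ over the nonzero blocks of a column is at most $n_1$. By Cauchy–Schwarz and (3.2),
$$
\mathbb E\beta_k\le1+\sqrt{n_1/c_1}+r\le3r.
$$
The summands of $\beta_k$ are independent. Each nonconstant summand is zero or takes one other value, namely:

- $1/c_1$, for a light block with $\rho_k(t)<1$;
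- $p_k(t)/\pi_t\le1/c_0$, for a light block with $\rho_k(t)=1$ and $\pi_t<1$;
- $r/c_0$, for a heavy block with $\pi_t<1$.

All these values are at most $r/c_0$, so $\operatorname{Var}\beta_k\le3r^2/c_0$. Chebyshev's inequality gives $\Pr(\beta_k>4r)\le3/c_0$.

*Error.* A data point $t\notin F_{km}$ enters $X_{km}$ with probability $\theta_t=\pi_t\rho_k(t)\rho_m(t)$ and with weight $1/\theta_t$. Hence $X_{km}+Z_{km}$ is unbiased.

Suppose that $\theta_t<1$ and, without loss of generality, $0<p_m(t)\le p_k(t)$. Then $(m,t)$ is light. If $\rho_m(t)<1$, then $\theta_t\ge\pi_t\rho_m(t)^2=c_1p_m(t)$. Otherwise $\theta_t=\pi_t=c_0q_t\ge c_0p_m(t)$. In both cases $\theta_t\ge c_0\min\{p_k(t),p_m(t)\}$, and so
$$
\operatorname{Var}X_{km}\le\frac1{c_0}\sum_t\max\{p_k(t),p_m(t)\}\le\frac2{c_0}.
$$
The independent term $Z_{km}$ has variance at most $1/c_0$, since its samples have magnitude at most $1$. If a column is discarded, the error is $|H_{km}|\le1$. The mean squared error is therefore at most $3/c_0+6/c_0\le\epsilon^2$.

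*Budget.* Since $\theta_t\le c_1\sqrt{p_k(t)p_m(t)}$, the budget is at most $c_0+c_1\le2c_0+n_1/r^2$. Now use $c_0\le10/\epsilon^2$. ∎

**Remark 3.3.** Take $n_0=n$ and $\lambda=\max\{5,\min\{N^{1/3},\epsilon\sqrt n\}\}$. The budget is then at most $1270/\epsilon^2$. The scalar quantities in steps 1–4 take $O(nN)$ work, and each entry takes $O(n+d/\epsilon^2)$ expected work. These are the same orders as for the sampling stage of [2].

### 3.3 Combining the two samplers

*Proof of the upper bound in Theorem 1.2.* For $\lambda<10$, combine (2.2) with Theorem 3.1. For $\lambda\ge10$, Theorem 3.2 covers the terms $n$ and $N/\Lambda$ in $\mathcal M(12)$. It remains to cover the exponential term.

Run Algorithm 3.1 with accuracy $\epsilon_1=\epsilon/5$, and let $\bar c$ be its budget. Replace $\psi_k$ by zero if it has more than $2\bar c$ nonzero blocks, or if $\|\psi_k\|^2>2$. Each of these events has probability at most $\epsilon_1^2$. For the first, apply Chebyshev's inequality to the Poisson count. For the second, apply Theorem 3.1 with $k=m$.

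The Gram matrix of the resulting columns has diagonal at most $2$. It approximates $H$ with entry-wise mean squared error at most $5\epsilon_1^2$. The norm table of these columns is determined by the original table and the seed.

Apply Algorithm 3.2 to them, with parameters $\epsilon_1$, $\lambda/2$ and $n_0\le2\bar c$. The result is PSD after adding $\lambda I$, and its error is at most $(\sqrt5+2)\epsilon_1\le\epsilon$. Its budget is
$$
O\big(\epsilon^{-2}+\bar c/\lambda^2\big)=O\big(\epsilon^{-2}(1+e^{12/\sqrt\epsilon}/\lambda^2)\big).\qquad∎
$$

## 4. Lower bounds

The hard input consists of the intermediate vectors of a fast Hadamard transform. Accuracy and semidefiniteness force the Gram vectors of the estimate to follow this transform approximately. They must then depend on almost every data point, which a small budget does not allow.

### 4.1 Accurate Gram vectors are almost linear

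Let $M=2^\ell$ with $\ell\ge1$, and put
$$
W=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad O_j=I_{2^{\ell-j}}\otimes W\otimes I_{2^{j-1}}.
$$
For $\sigma\in\{\pm1\}^M$, define
$$
V_0=I_M,\qquad V_j^\sigma=\operatorname{diag}(\sigma)\,O_1\cdots O_j\quad(1\le j\le\ell).
$$
These matrices are orthogonal, and the absolute values of their entries do not depend on $\sigma$. The last one has entries $\sigma_t\chi(t,x)/\sqrt M$, where $\chi=\sqrt M\,W^{\otimes\ell}$ is a Hadamard matrix with entries $\pm1$.

Consider a fixed list of unit vectors, in which repeated vectors count as separate members. Let $K(a,b)=\psi(a)^T\psi(b)$ be a random PSD matrix indexed by this list, and suppose that $\mathbb E|K(a,b)-a^Tb|\le\eta$ for all $a,b$. For fixed coefficients $z_a$, expanding the square gives
$$
\mathbb E\Big\|\sum_az_a\psi(a)\Big\|^2\le\Big\|\sum_az_aa\Big\|^2+\eta\Big(\sum_a|z_a|\Big)^2. \tag{4.1}
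$$

**Lemma 4.1.** Suppose that the list contains the columns of $V_0,V_1^\sigma,\dots,V_\ell^\sigma$. Let $\Psi_j$ be obtained by applying $\psi$ to each column of the $j$th of these matrices. Then
$$
\mathbb E\|\Psi_\ell-\Psi_0V_\ell^\sigma\|_F^2\le6\ell^2\eta M.
$$

*Proof.* Put $U_1=\operatorname{diag}(\sigma)O_1$ and $U_j=O_j$ for $j\geq2$. Then $V_j^\sigma=V^\sigma_{j-1}U_j$, where $V_0^\sigma=V_0$. Each column of $U_j$ has two nonzero entries, both of magnitude $1/\sqrt2$. By (4.1), each column of $\Psi_j-\Psi_{j-1}U_j$ has expected squared norm at most $(1+\sqrt2)^2\eta\le6\eta$. Moreover,
$$
\Psi_\ell-\Psi_0V_\ell^\sigma=\sum_{j=1}^\ell(\Psi_j-\Psi_{j-1}U_j)\,U_{j+1}\cdots U_\ell.
$$
The $U_j$ are orthogonal, so the triangle inequality in $L^2$ finishes the proof. ∎

### 4.2 Rarely used data points give a small matrix

**Lemma 4.2.** Let $P\ge\max\{M,3\}$, and fix sets $T_{km}\subseteq\{1,\dots,M\}$ for $1\le k,m\le P$. Suppose that each $t$ belongs to at most $fP^2$ of these sets. Let $\theta_t\in\{\pm1\}$ and $x_k,y_m\in\{1,\dots,M\}$ be independent and uniform. Put
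$$
Y_{km}=\sum_{t\in T_{km}}\theta_t\,\chi(t,x_k)\chi(t,y_m).
$$
Then $\mathbb E\|Y\|^2\le4fP^2+22PM\log^2P$.

*Proof.* Let $b(\theta)$ be the maximum of $Y_{km}^2$ over $k$, $m$ and all values of $x_k$ and $y_m$. This is a maximum of at most $P^4$ squares of sums of at most $M$ independent signs. Each such sum $X$ satisfies $\mathbb Ee^{X^2/(4M)}\le\sqrt2$. Jensen's inequality gives
$$
\mathbb Eb\le4M\log(\sqrt2P^4)\le18M\log P.
$$

Condition on $\theta$ and $y$. The rows of $Y$ are then independent, with squared norms at most $Pb$. Since $\mathbb E\chi(t,x_k)\chi(t',x_k)=\delta_{tt'}$, the conditional mean $\Gamma$ of $Y^TY$ has entries
$$
\Gamma_{mm'}=\sum_k\sum_{t\in T_{km}\cap T_{km'}}\chi(t,y_m)\chi(t,y_{m'}).
$$
Theorem A.1 gives $\mathbb E\|Y\|^2\le2\,\mathbb E\|\Gamma\|+18PM\log^2P$.

Next, $\Gamma$ is the Gram matrix of the independent vectors $w_m\in\mathbb R^{PM}$ with coordinates $w_m(k,t)=\mathbf 1[t\in T_{km}]\chi(t,y_m)$. Hence $\|\Gamma\|=\|\sum_mw_mw_m^T\|$, and $\|w_m\|^2\le PM$.

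The matrix $\sum_m\mathbb Ew_mw_m^T$ is block diagonal, with one PSD block for each $t$. The trace of that block is the number of sets containing $t$, which is at most $fP^2$. A second application of Theorem A.1 gives $\mathbb E\|\Gamma\|\le2fP^2+2PM\log P$, and the lemma follows. ∎

### 4.3 The lower bound for samplers

**Theorem 4.3.** There is an absolute constant $C_2\geq1$ with the following property. Let $\ell\ge1$ be an integer such that
$$
\epsilon\le\frac1{800\ell^2},\qquad n\ge2^\ell,\qquad N\ge C_2\ell^4\Lambda2^\ell .
$$
Put $R=\lfloor800\ell^2\lambda\rfloor+1$. Then every sampler with error $\epsilon$ and damping $\lambda$ has budget $c\ge2^\ell/(250R^2)$.

*Proof.* We construct a random input, and then bound the expectation of one quantity $\Theta$ from both sides.

*The input.* Let $M=2^\ell$ and $P=C_1\ell^2M$. Here $C_1$ is an absolute integer constant, large enough that $22M\log^2P\le10^{-3}P$ for all $\ell\ge1$. Draw $\sigma,\tau\in\{\pm1\}^M$ and $x_1,\dots,x_P,y_1,\dots,y_P\in\{1,\dots,M\}$ independently and uniformly. Form a list consisting of:

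- the columns $e_t$ of $V_0$;
- the columns of $V_j^\sigma$ and $V_j^\tau$ for $1\le j\le\ell$;
- vectors $a_1,\dots,a_P$, where $a_k$ is column $x_k$ of $V_\ell^\sigma$;
- vectors $b_1,\dots,b_P$, where $b_m$ is column $y_m$ of $V_\ell^\tau$.

The input has $d=1$ and contains $R$ copies of each member of the list, padded with zero columns and zero data points. The list has $O(\ell^2M)$ members and $R\le800\ell^2\Lambda$, so the input fits when $C_2$ is large enough.

The norm table is the same for all outcomes. Consequently, the sets selected by the sampler depend only on the seed.

*Averaging out the damping.* Let $K(a,b)$ be the average of the $R^2$ entries of $\tilde H+\hat\lambda\operatorname{diag}(H)$ between the copies of $a$ and the copies of $b$. Then $K\succeq0$, and we write $K(a,b)=\psi(a)^T\psi(b)$. The shift contributes $\hat\lambda/R$ to the diagonal of $K$ and nothing elsewhere. Conditionally on the input, we therefore have
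$$
\big(\mathbb E|K(a,b)-a^Tb|^2\big)^{1/2}\le\eta:=\epsilon+\frac\lambda R\le\frac1{400\ell^2}. \tag{4.2}
$$

Let $\bar S_{km}$ be the union of the $R^2$ sets used by the entries averaged in $K(a_k,b_m)$. Then $\mathbb E|\bar S_{km}|\le cR^2$. For $t\le M$, let $f_t$ be the fraction of the $P^2$ pairs $(k,m)$ with $t\in\bar S_{km}$. Let $\bar f$ be the average of the $f_t$, and put $\mathcal U=\{t\le M:f_t\le2\bar f\}$. The set $\mathcal U$ depends only on the seed, and
$$
|\mathcal U|\ge M/2,\qquad\mathbb E\bar f\le cR^2/M.
$$
Define
$$
g_t=\frac MP\sum_ka_k(t)\psi(a_k),\qquad g'_t=\frac MP\sum_mb_m(t)\psi(b_m),\qquad\Theta=\sum_{t\in\mathcal U}g_t^Tg'_t .
$$

*Accuracy makes $\Theta$ large.* Let $\Psi_*$ have $i$th column $\frac MP\sum_{k:\,x_k=i}\psi(a_k)$, and let $\mu_i=\frac MP\#\{k:x_k=i\}$. The variable $\mu_i$ has mean $1$ and variance at most $M/P\le10^{-3}$.

Let $\Psi_0$ and $\Psi_\ell$ be as in Lemma 4.1. Applying (4.1) conditionally on the input gives
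$$
\mathbb E\|\Psi_*-\Psi_\ell\|_F^2\le\sum_i\mathbb E\big[(\mu_i-1)^2+\eta(\mu_i+1)^2\big]\le(10^{-3}+5\eta)M.
$$
The vectors $g_t$ are the columns of $\Psi_*(V_\ell^\sigma)^T$. Therefore $\sum_t\|g_t-\psi(e_t)\|^2=\|\Psi_*-\Psi_0V_\ell^\sigma\|_F^2$. By Lemma 4.1 and (4.2),
$$
\mathbb E\sum_t\|g_t-\psi(e_t)\|^2\le\big(\ell\sqrt{6\eta}+\sqrt{10^{-3}+5\eta}\big)^2M\le0.057M.
$$
The same bound holds for the $g_t'$.

Any three vectors satisfy $2g^Tg'\ge\|h\|^2-\|g-h\|^2-\|g'-h\|^2$, because the two sides differ by $\|g+g'-h\|^2$. Take $h=\psi(e_t)$ and sum over $t\in\mathcal U$. Since $\mathbb E\sum_{t\in\mathcal U}K(e_t,e_t)\ge M/2-\eta M$, we obtain
$$
\mathbb E\Theta\ge\tfrac12\big(\tfrac12-\eta-0.114\big)M\ge0.19M. \tag{4.3}
$$

*A small budget makes $\Theta$ small.* By definition,
$$
\Theta=\frac M{P^2}\sum_{k,m}K(a_k,b_m)\sum_{t\in\mathcal U}\sigma_t\tau_t\,\chi(t,x_k)\chi(t,y_m).
$$
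The sign $\sigma_t$ affects only data point $t$. If $t\notin\bar S_{km}$, then $K(a_k,b_m)$ does not depend on $\sigma_t$, and the corresponding term has mean zero. Hence
$$
\mathbb E\Theta=\frac M{P^2}\,\mathbb E\operatorname{tr}(K_\times^TY).
$$
Here $K_\times=(K(a_k,b_m))_{k,m}$, and $Y$ is the matrix of Lemma 4.2 with $\theta_t=\sigma_t\tau_t$ and $T_{km}=\mathcal U\cap\bar S_{km}$.

Applying that lemma conditionally on the seed, with $f=2\bar f$, gives
$$
\mathbb E\|Y\|^2\le(8cR^2/M+10^{-3})P^2.
$$
The Gram representation gives
$$
\|K_\times\|_*\le\frac12\Big(\sum_kK(a_k,a_k)+\sum_mK(b_m,b_m)\Big).
$$
By (4.2), the right-hand side has $L^2$ norm at most $(1+\eta)P$. Now use $\operatorname{tr}(K_\times^TY)\le\|K_\times\|_*\|Y\|$ and Cauchy–Schwarz to get
$$
\mathbb E\Theta\le(1+\eta)M\sqrt{8cR^2/M+10^{-3}}. \tag{4.4}
$$
Comparing (4.3) with (4.4), and using $\eta\le1/400$, yields $cR^2\ge M/250$. ∎

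*Proof of the lower bound in Theorem 1.2.* Write $\mathcal M=\mathcal M(1/50)$. Let $\ell$ be the largest integer with $C_2\ell^42^\ell\le\mathcal M$; then $\ell\ge1$ once $\mathcal M\ge2C_2$. The conditions on $n$ and $N$ in Theorem 4.3 hold. So does the condition on $\epsilon$, because $\ell\le\log_2\mathcal M\le1/(34\sqrt\epsilon)$.

By maximality, $2^\ell\ge\mathcal M/(32C_2\ell^4)$. Since $R\le800\ell^2\Lambda$, Theorem 4.3 gives $c^*\ge\mathcal M/(C\ell^8\Lambda^2)$. The inputs used are GNH inputs of a single neuron by §2.2. ∎

*Proof of Corollary 1.3.* (a) For large $c$, Theorem 3.1 attains error $26/\log^2c$ within budget $c$. Conversely, if $\epsilon\le(100\log c)^{-2}$, then $\mathcal M(1/50)\ge c\log^9c$. The lower bound of Theorem 1.2 then exceeds $c$.

(b) Remark 3.3 gives damping $N^{1/3}$. The hypotheses imply $\mathcal M(1/50)=N/\Lambda$. By Theorem 1.2, either $\Lambda>N/C$ or $\Lambda^3\ge\epsilon^2N/(1270\,C\log^8N)=N^{1-o(1)}$. The last assertion is (2.1), applied with the largest power of two not exceeding $N$. ∎

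### 4.4 The lower bound for sketches

A sketch may read an entire vector before summarizing it, so Theorem 4.3 does not apply to it. The exponential cost persists if the sketch preserves zeros, as those of [1, 5] do.

**Theorem 4.4.** Let $n\ge2$ and $\epsilon\le1/25$. Let a random seed determine a map $\mathcal S:\mathbb R^n\to\{0,1\}^B$ and a PSD kernel $\kappa$ on $\{0,1\}^B$. Put $K(a,b)=\kappa(\mathcal S(a),\mathcal S(b))$. Suppose that $\mathbb E|K(a,b)-a^Tb|\le\epsilon$ for all unit vectors $a,b$, and that $K(e_t,e_{t'})=0$ almost surely for $t\ne t'$. Then
$$
B\ge\tfrac14\min\{n,\ 2^{1/(5\sqrt\epsilon)}\}.
$$

*Proof.* Let $M=2^\ell$ be the largest power of two not exceeding the minimum. Then $\ell\geq1$ and $\ell^2\epsilon\le1/25$. Write $K(a,b)=\psi(a)^T\psi(b)$, where $\psi(a)$ depends on $a$ only through $\mathcal S(a)$.

For uniform $\sigma\in\{\pm1\}^M$, each column of $V_\ell^\sigma$ has the same law as $u=\sigma/\sqrt M$. Lemma 4.1 therefore gives
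$$
\mathbb E\Big\|\psi(u)-\sum_{t\le M}u_t\psi(e_t)\Big\|^2\le6\ell^2\epsilon. \tag{4.5}
$$

Fix the seed, and let $\delta_t=\mathbb E\big(\mathbb E[\sigma_t\mid\mathcal S(u)]\big)^2\in[0,1]$. The vectors $\psi(e_t)$ are orthogonal, and the conditional mean is the best predictor given $\mathcal S(u)$. For this seed, the left side of (4.5) is thus at least
$$
\frac1M\sum_tK(e_t,e_t)(1-\delta_t)\ge1-\frac1M\sum_t\delta_t-\frac1M\sum_t|K(e_t,e_t)-1|.
$$
By Pinsker's inequality, the mutual information between $\sigma_t$ and $\mathcal S(u)$ is at least $\delta_t/2$. The $\sigma_t$ are independent, so these informations sum to at most $B\log2$.

Averaging over the seed gives $1-\epsilon-2B(\log2)/M\le6\ell^2\epsilon$. Since $6\ell^2\epsilon+\epsilon\le0.28$, it follows that $B\ge M/2$. ∎

For $d=1$, Algorithm 3.1 is a PSD sketch that stores at most $2\epsilon^{-2}e^{5/\sqrt\epsilon}$ indexed numbers per vector on average. Its error bound $\epsilon^2\gamma$ implies the overlap-sensitive guarantee of [1, 5] in mean square. It thus has the same order of exponent as Theorem 4.4, with size counted in numbers rather than bits.

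### 4.5 Summary and comparison

Each method in the table has entry-wise error $\epsilon$. The first row assumes $n\ge N$.

| Method | Data points per entry | Damping |
|---|---|---|
| Independent draws [2] | $O(\epsilon^{-2})$ | $\Omega(\epsilon\sqrt N)-1$ in the worst case |
| One shared sample | $N/\epsilon^2$ | $0$ |
| Random projection | all $n$, mixed in advance | $0$ |
| Algorithm 3.1 | $2\epsilon^{-2}e^{5/\sqrt\epsilon}$ | $0$ |
| Algorithm 3.2 | $O(\epsilon^{-2})$ | $\max\{5,\min\{N^{1/3},\epsilon\sqrt n\}\}$ |

Random projections escape Theorem 4.3 because they use every data point. They escape Theorem 4.4 because they do not preserve zeros.

## 5. Conclusions

Entry-wise accuracy, a small sample per entry, and semidefiniteness cannot all be obtained cheaply. Without damping, the optimal error on large problems decays only as $1/\log^2c$. With damping, the Monte Carlo rate returns at a shift of order $N^{1/3}$. This improves on independent draws, but it is still far larger than the shift used in [2]. A solver that needs a PSD matrix with a small shift, on every input, should therefore combine the data points linearly instead of sampling them.

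Three questions remain open:

- the constant in the exponent and the exact powers of $1/\epsilon$ in Theorem 1.2;
- whether it helps to choose data points adaptively from the values already read, which Definition 1.1 excludes;
- how closely the GNH matrices of trained networks approach the worst case. We have run no experiments on this.

## Appendix A. The matrix Chernoff inequality

The following is the expectation bound of [15, Theorem 5.1.1], with its free parameter set to $1$ and with $e-1$ rounded up to $2$.

**Theorem A.1.** Let $w_1,\dots,w_P$ be independent random vectors in $\mathbb R^D$ with $\|w_i\|^2\le b$ almost surely. Then
$$
\mathbb E\Big\|\sum_iw_iw_i^T\Big\|\le2\Big\|\sum_i\mathbb Ew_iw_i^T\Big\|+b\log D.
$$
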